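# COUNTING THE CRITICAL POINTS OF THE EXTENDED CANONICAL DUAL OF 0-1 QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The extended canonical dual of a 0-1 quadratic program in $n$ variables attaches a critical point $\lambda$ to every 0-1 vector. We ask how many distinct critical points there are, and how many can give the Lagrangian Hessian $Q+2\,\mathrm{Diag}(\lambda)$ a prescribed inertia. If the objective depends on all variables, there are at least $2^{n/2}$ critical points, and this is attained for even $n$. At most one of them has a positive definite Hessian. In contrast, we construct problems with exponentially many critical points, all globally optimal, whose Hessians are invertible with exactly one negative eigenvalue. For each fixed $k$, only an exponentially small fraction of the 0-1 vectors give at most $k$ non-positive eigenvalues. For cut functions with non-negative weights, at most $2n-1$ critical points have an invertible Hessian with one negative eigenvalue. This bound is sharp, while two negative eigenvalues again allow exponentially many.

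## 1. Introduction.

Let $Q$ be a real symmetric matrix of order $n$ and let $c\in\mathbb R^n$. We are concerned with the problem

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad & x\in\{0,1\}^n .
\end{aligned}
\tag{QIP}
$$

Since QIP is NP-hard, much work has gone into conditions that certify a solution. The canonical dual approach, which originates with Gao [6], assigns a multiplier $\lambda_i$ to each equation $x_i^2=x_i$ and eliminates $x$ from the Lagrangian. Fang et al. [5] showed that a critical point of the resulting dual function solves QIP if the Hessian $Q+2\,\mathrm{Diag}(\lambda)$ is positive definite; see also Voisei and Zălinescu [16]. Lu et al. [11] extended the dual function to singular Hessians. In their setting every 0-1 vector has exactly one extended critical point, and QIP is equivalent to minimizing the dual function over these points.

This equivalence suggests two counting questions. First, several 0-1 vectors may share an extended critical point. How much smaller than $2^n$ can the dual feasible set be? Second, the positive definite region contains at most one critical point. How many can lie in the next region, where one eigenvalue is negative? For a linear objective with nonzero coefficients, the region with $k$ negative eigenvalues contains $\binom nk$ critical points, so one might expect a polynomial bound for fixed $k$.

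We have not found these questions in the literature, but the matrices involved occur elsewhere as Laplacians with signed weights. Bronski and DeVille [3] bounded the inertia of a single such matrix in terms of its sign pattern. Nerattini et al. [13] sampled their inertia numerically on lattices, and Allibhoy et al. [1] studied their spectra on random graphs. The second question is also related to the number of potentials with a given excited-state density. The potential is unique up to a constant for ground states [10]. Gaudoin and Burke [8] found that uniqueness fails for excited states, and Garrigue [7] confirmed this numerically.

We show that the dual feasible set has at least $2^{n/2}$ elements when $F$ depends on all variables, and that the region with one negative eigenvalue can contain exponentially many critical points. For cut functions with non-negative weights, the maximum in that region is exactly $2n-1$.

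Section 2 gives the bound on the total number of extended critical points. In Section 3 we compare the Hessians at two points and derive an upper bound for each region. Section 4 contains the exponential construction. Section 5 treats cut functions and the application to excited states on graphs. Section 6 lists what remains open.

## 2. Extended critical points and their number.

Throughout, $e$ is the all-ones vector and $\Lambda=\mathrm{Diag}(\lambda)$. For a symmetric matrix or a quadratic form $M$, the number of non-positive eigenvalues is denoted by $\nu(M)$. For $x\in\{0,1\}^n$, the vector $x^i$ is obtained by flipping the $i$-th component. We say that $F$ *depends on* $x_i$ if $F(x^i)\ne F(x)$ for some $x\in\{0,1\}^n$.

The Lagrangian $L(x,\lambda)=F(x)+\sum_i\lambda_i(x_i^2-x_i)$ is stationary in $x$ when

$$
(Q+2\Lambda)x+c-\lambda=0. \tag{1}
$$

Whenever (1) is solvable, the extended canonical dual function $P^c(\lambda)$ is the common value of $L(x,\lambda)$ at its solutions. We recall Lemmas 2.7 and 2.10 of [11].

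**Lemma 2.1.** *A vector $\lambda$ is an extended critical point of $P^c$ exactly when (1) has a solution in $\{0,1\}^n$. For each $x\in\{0,1\}^n$, the unique $\lambda$ satisfying (1) is given by*

$$
[\lambda_x]_i=(1-2x_i)[Qx+c]_i,\qquad i=1,\dots,n. \tag{2}
$$

Thus the extended canonical dual problem (ECD) minimizes $P^c$ over

$$
\mathcal C=\{\lambda_x\mid x\in\{0,1\}^n\}.
$$

Put $H_x=Q+2\,\mathrm{Diag}(\lambda_x)$. Expanding $L(\cdot,\lambda_x)$ at $x$ gives

$$
F(y)-F(x)=\tfrac12(y-x)^TH_x(y-x)\qquad\text{for all }y\in\{0,1\}^n. \tag{3}
$$

By (1), $\lambda_y=\lambda_x$ holds if and only if $y-x\in\ker H_x$. In particular, if $H_x$ is invertible, no other 0-1 vector shares the critical point $\lambda_x$.

To bound $|\mathcal C|$ from below, we bound the average dimension of these kernels. The next lemma makes no independence assumption.

**Lemma 2.2.** *Let $D$ be a random diagonal matrix with finitely many values. If $\Pr(D_{ii}=\tau)\le\frac12$ for all $i$ and all $\tau\in\mathbb R$, then*

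$$
\mathbb E\,\dim\ker(Q+D)\le n/2 .
$$

**Proof.** Let $E_i$ be the event that some vector in $\ker(Q+D)$ has its last nonzero component in position $i$. Define $E_i'$ in the same way with the first nonzero component. By Gaussian elimination, the dimension of the kernel is the number of events $E_i$ that occur, and also the number of events $E_i'$ that occur. It therefore suffices to prove $\Pr(E_i)+\Pr(E_i')\le1$.

This is clear if one of the two events is empty. Otherwise, take any value $D$ in $E_i$ and any value $D'$ in $E_i'$, with corresponding kernel vectors $h$ and $h'$. Their supports meet only in $i$, so

$$
0=h'^T(Q+D)h-h'^T(Q+D')h=(D_{ii}-D'_{ii})h_ih_i'.
$$

Hence the $i$-th diagonal entry takes a single value on $E_i\cup E_i'$. Each of the two events then has probability at most $\frac12$. $\square$

**Theorem 2.3.** *If $F$ depends on all $n$ variables, then the average rank of $H_x$ over $\{0,1\}^n$ is at least $n/2$, and*

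$$
2^{n/2}\le|\mathcal C|\le2^n .
$$

**Proof.** Let $x$ be uniformly distributed. By (3),

$$
[H_x]_{ii}=2\big(F(x^i)-F(x)\big)=2(1-2x_i)\Big(c_i+\tfrac12Q_{ii}+\sum_{j\ne i}Q_{ij}x_j\Big).
$$

Flipping $x_i$ reverses the sign of this entry, so each nonzero value has probability at most $\frac12$. The last factor is an affine function that is not identically zero, so it vanishes on at most half of the cube. Lemma 2.2 now gives $\mathbb E\dim\ker H_x\le n/2$.

An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, and so contains at most $2^r$ points of the cube. With Jensen's inequality we obtain

$$
|\mathcal C|=\sum_x\frac1{|\{y\mid\lambda_y=\lambda_x\}|}\ \ge\ 2^n\,\mathbb E\,2^{-\dim\ker H_x}\ \ge\ 2^{n/2}.
$$

The upper bound follows from Lemma 2.1. $\square$

**Example 1.** For $F=\sum_ix_i$ we have $\lambda_x=e-2x$, so $|\mathcal C|=2^n$. For even $n$, let $F=\sum_{j=1}^{n/2}(x_{2j-1}-x_{2j})^2$. The multipliers of the $j$-th pair are $(0,0)$ if its variables agree and $(-2,-2)$ otherwise, so $|\mathcal C|=2^{n/2}$.

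The exponent $n/2$ cannot be improved by excluding problems that split into independent parts.

**Example 2.** Let $n=2r+1$ with $r\ge2$, and consider

$$
F=z\sum_{i=1}^rx_i+(1-z)\sum_{i=1}^ry_i .
$$

The multipliers are $z(1-2x_i)$, $(1-z)(1-2y_i)$ and $(1-2z)(e^Tx-e^Ty)$. They record $z$, one of the vectors $x,y$, and the sum of the other. Hence

$$
|\mathcal C|=2^{r+1}(r+1)=(n+1)2^{(n-1)/2}.
$$

Every Hessian has two equal rows, those of $x_1,x_2$ if $z=0$ and those of $y_1,y_2$ if $z=1$. The original canonical dual function, which requires an invertible Hessian, therefore has no critical point at all.

## 3. Inertia and signed Laplacians.

Let $\mathcal F_k$ be the set of $\lambda$ for which $Q+2\Lambda$ is invertible and has exactly $k$ negative eigenvalues. Define

$$
N_k=|\{x\in\{0,1\}^n\mid\nu(H_x)\le k\}|,
$$

so that $|\mathcal C\cap\mathcal F_k|\le N_k$. We use two standard facts. The first follows from the min-max principle, and the second is the Finsler–Debreu lemma [4].

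**Lemma 3.1.** *Let $M$ and $M'$ be quadratic forms on a finite-dimensional real space.*

*(i) The number $\nu(M)$ is the largest dimension of a subspace on which $M$ is non-positive. It is also the least codimension of a subspace on which $M$ is positive definite. Hence $\nu(M+M')\le\nu(M)+\nu(M')$.*

*(ii) If $\Theta$ is a subspace, $A$ is a matrix, and $M$ is positive definite on $\Theta\cap\ker A$, then $M+KA^TA$ is positive definite on $\Theta$ for all large $K$.*

**Remark 1.** Adding a penalty $\frac12\|B(y-x)\|^2$ to $F(y)$ leaves $\lambda_x$ unchanged and replaces $H_x$ by $H_x+B^TB$. By Lemma 3.1, some $B$ with $k$ rows makes this matrix positive definite if and only if $\nu(H_x)\le k$. So $N_k$ counts the points that the positive definite condition can certify after $k$ suitably chosen linear equations, satisfied at the point, are imposed by a quadratic penalty.

We now pass to a graph on $V=\{0,1,\dots,n\}$, with symmetric weights

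$$
w_{ij}=-Q_{ij}\quad(1\le i<j\le n),\qquad w_{0i}=2c_i+\sum_{j=1}^nQ_{ij}.
$$

With $x_0=0$, we have

$$
F(x)=\tfrac12\sum_{0\le i<j\le n}w_{ij}(x_i-x_j)^2\qquad\text{on }\{0,1\}^n. \tag{4}
$$

Every choice of real weights arises in this way.

For $s\in\{-1,1\}^V$ and a nonempty set $T\subseteq V$, define the signed Laplacian form

$$
q_{s,T}(h)=\sum_{i<j,\ i,j\in T}w_{ij}s_is_j(h_i-h_j)^2 .
$$

We always regard it as a form on $\mathbb R^T/\mathbb Re$. Write $\nu_T(s)=\nu(q_{s,T})$, with $\nu_\emptyset(s)=0$, and abbreviate $q_{s,V}$ to $q_s$. These objects do not change when $s$ is replaced by $-s$.

Let $s_i=1-2x_i$ for $i\in V$. By (3) and (4), $[H_x]_{ii}=\sum_{j\ne i}w_{ij}s_is_j$. Choosing representatives with $h_0=0$ and putting $d_i=s_ih_i$, we find $q_s(h)=d^TH_xd$. Thus *$H_x$ and $q_s$ have the same inertia*.

The upper bounds for the regions $\mathcal F_k$ rest on the following comparison.

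**Lemma 3.2.** *Let $s,s'\in\{-1,1\}^V$ with $s'\ne\pm s$. Put $T=\{i\mid s_i=s_i'\}$ and $U=V\setminus T$. Then*

$$
\nu_V(s)+\nu_V(s')\ \ge\ 1+\nu_T(s)+\nu_U(s).
$$

**Proof.** The products $s_is_j$ and $s_i's_j'$ are opposite on edges between $T$ and $U$, and equal on all other edges. Hence

$$
q_s+q_{s'}=2q_{s,T}+2q_{s,U}.
$$

The form $q_{s,T}$ is non-positive on a subspace of $\mathbb R^T$ that contains the constants and has dimension $\nu_T(s)+1$. The same holds for $U$. The direct sum of these subspaces has dimension $\nu_T(s)+\nu_U(s)+1$ modulo $\mathbb Re$. The claim follows from Lemma 3.1(i). $\square$

**Theorem 3.3.** *For every instance of QIP and every $k\ge0$,*

$$
N_k\le\Big(2\cos\frac{\pi}{3\cdot2^k}\Big)^{n+1}.
$$

*In particular, $N_0\le1$ and $N_1\le3^{(n+1)/2}$.*

**Proof.** Let $\theta_k=\cos(\pi/(3\cdot2^k))$, so that $\theta_0=\frac12$ and $\theta_k^2=(1+\theta_{k-1})/2$. We prove by induction on $k$ that, for every weighted graph with $m\ge0$ vertices and a uniformly random $s$,

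$$
\Pr(\nu_V(s)\le k)\le2\theta_k^{\,m}. \tag{5}
$$

For $k=0$, Lemma 3.2 shows that at most two sign vectors qualify, which gives (5).

Let $k\ge1$. Draw $s$ and $s'$ independently, and define $T$ and $U$ as in Lemma 3.2. If $\nu_V(s)\le k$ and $\nu_V(s')\le k$, then $\nu_T(s)\le k-1$ or $\nu_U(s)\le k-1$. This also holds when $T$ or $U$ is empty. Each of $T$ and $U$ is a uniformly random subset independent of $s$. Applying the induction hypothesis to the induced graphs gives

$$
\Pr(\nu_V(s)\le k)^2\le4\,\mathbb E\,\theta_{k-1}^{|T|}=4\Big(\frac{1+\theta_{k-1}}2\Big)^m=4\theta_k^{2m}.
$$

This proves (5). Finally, take $m=n+1$ and note that $N_k=2^n\Pr(\nu_V(s)\le k)$. $\square$

## 4. Exponentially many critical points with one negative eigenvalue.

We now show that $N_1$ has no subexponential bound. The global minimizers of our problem will be the words of an expander code in the sense of Tanner [15] and Sipser and Spielman [14]. The single negative eigenvalue of each Hessian will come from the top eigenvalue of the expander.

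Marcus et al. [12] proved that, for every $d\ge3$, repeated 2-lifts of $K_{d,d}$ can be chosen to be bipartite Ramanujan graphs. Taking $d=17$, for every $p=34\cdot2^j$ with $j\ge0$ there is a simple 17-regular graph $G$ on $p$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{16}=8$. Writing $u\sim v$ for adjacency, we thus have

$$
\sum_v\sum_{u\sim v}t_ut_v\le8\sum_vt_v^2\qquad\text{whenever }\sum_vt_v=0. \tag{6}
$$

At each vertex $v$, fix a bijection $u\mapsto\xi_{vu}$ from its neighbors to the field $\mathbb F_{17}$. Let $\Sigma$ be the set of polynomials over $\mathbb F_{17}$ of degree at most 8. A *codeword* is a family $a=(a_v)$ of elements of $\Sigma$ such that

$$
a_v(\xi_{vu})=a_u(\xi_{uv})\qquad\text{for every edge }uv. \tag{7}
$$

These are $17p/2$ homogeneous linear equations in $9p$ coefficients. Hence there are at least $17^{p/2}$ codewords.

Let $S_v$ consist of $v$ and its neighbors. A *pattern* at $v$ is a family $\alpha\in\Sigma^{S_v}$ that satisfies (7) on the 17 edges at $v$. The set $\Pi_v$ of patterns has $17^{9+8\cdot17}=17^{145}$ elements, independently of $p$. For $\alpha,\beta\in\Pi_v$, let $\delta(\alpha,\beta)\in\{0,1\}^{S_v}$ indicate the vertices at which $\alpha$ and $\beta$ differ. Define the quadratic forms

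$$
R_v(t)=9t_v^2-t_v\sum_{u\sim v}t_u-\frac1{18}\sum_{u\in S_v}t_u^2 .
$$

**Lemma 4.1.** *(i) If $\alpha,\beta\in\Pi_v$ are distinct, then $R_v(\delta(\alpha,\beta))\le-\frac1{18}$.*

*(ii) If $t\in\mathbb R^p$ and $\sum_vt_v=0$, then $\sum_vR_v(t)\ge0$.*

**Proof.** (i) The last term of $R_v$ is at most $-\frac1{18}$. If $\alpha_v=\beta_v$, the first two terms vanish. Otherwise these two polynomials differ in at least 9 points. By (7), $\alpha_u\ne\beta_u$ for at least 9 neighbors $u$, so the first two terms have a non-positive sum.

(ii) Each vertex lies in 18 of the sets $S_v$. Hence

$$
\sum_vR_v(t)=8\sum_vt_v^2-\sum_v\sum_{u\sim v}t_ut_v,
$$

which is non-negative by (6). $\square$

Introduce a 0-1 variable $x_{v,\alpha}$ for each $\alpha\in\Pi_v$, and a 0-1 variable $x_{v,\beta\beta'}$ for each unordered pair of distinct patterns $\beta,\beta'\in\Pi_v$. There are $\kappa p$ variables, where $\kappa$ is an absolute constant. Let $Ax=b$ denote the system

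$$
\sum_{\alpha\in\Pi_v}x_{v,\alpha}=1\qquad\text{for all }v, \tag{8}
$$

$$
\sum_{\alpha\in\Pi_v:\ \alpha_u=f}x_{v,\alpha}=\sum_{\beta\in\Pi_u:\ \beta_u=f}x_{u,\beta}\qquad\text{for all }v,\ u\sim v,\ f\in\Sigma, \tag{9}
$$

$$
x_{v,\beta}+x_{v,\beta'}+x_{v,\beta\beta'}=1\qquad\text{for all }v\text{ and all pairs }\{\beta,\beta'\}. \tag{10}
$$

For a 0-1 vector, (8) selects one pattern at each vertex, (9) makes the selected patterns the restrictions of one codeword, and (10) determines the remaining variables. Conversely, every codeword gives a 0-1 solution. So the 0-1 solutions correspond bijectively to the codewords.

Let $r_v(\alpha;\beta,\beta')$ be the value of the symmetric bilinear form of $R_v$ at $\delta(\alpha,\beta)$ and $\delta(\alpha,\beta')$. Put

$$
F_0(x)=-\frac12\sum_v\sum_{\alpha\in\Pi_v}\ \sum_{\{\beta,\beta'\}\subseteq\Pi_v\setminus\{\alpha\}}r_v(\alpha;\beta,\beta')\,x_{v,\alpha}\big(x_{v,\beta}+x_{v,\beta'}+x_{v,\beta\beta'}-1\big),
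$$

where the inner sum runs over pairs of distinct patterns. Our objective is

$$
F(x)=F_0(x)+\frac K2\big(\|Ax-b\|^2-\|b\|^2\big). \tag{11}
$$

Products of variables with linear constraints are a familiar tool in convex reformulation [2]. Here they make the multiplier depend on the codeword in a prescribed way.

**Lemma 4.2.** *If $K$ is sufficiently large, then $\nu(H_x)\le1$ for every 0-1 solution $x$ of $Ax=b$.*

**Proof.** Let $x$ correspond to the codeword $a$, and let $\alpha^v$ be the restriction of $a$ to $S_v$. Abbreviate $r_v(\alpha^v;\beta,\beta')$ to $r_v(\beta,\beta')$. In the sums below, the patterns $\beta,\beta'$ at $v$ range over $\Pi_v\setminus\{\alpha^v\}$.

The gradient of the penalty vanishes at $x$, and so does every bracket in $F_0$. Writing $e_\ell$ for the unit vector of the variable with index $\ell$, we get

$$
\nabla F(x)=-\frac12\sum_v\sum_{\{\beta,\beta'\}}r_v(\beta,\beta')\big(e_{v,\beta}+e_{v,\beta'}+e_{v,\beta\beta'}\big). \tag{12}
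$$

In particular, $H_x=H_x^0+KA^TA$ with $H_x^0$ independent of $K$.

Let $d\in\ker A$. By (10), $d_{v,\beta\beta'}=-d_{v,\beta}-d_{v,\beta'}$. So the quadratic part of $F$ vanishes at $d$, that is, $d^TQd=0$. The three variables in each term of (12) have the values $0,0,1$ at $x$. Hence (2) gives

$$
\begin{aligned}
d^TH_xd&=-\sum_v\sum_{\{\beta,\beta'\}}r_v(\beta,\beta')\big(d_{v,\beta}^2+d_{v,\beta'}^2-d_{v,\beta\beta'}^2\big)\\
&=2\sum_v\sum_{\{\beta,\beta'\}}r_v(\beta,\beta')\,d_{v,\beta}d_{v,\beta'}.
\end{aligned}
\tag{13}
$$

Define linear functions on the whole space by

$$
t_u(d)=\sum_{\beta\in\Pi_u:\ \beta_u\ne a_u}d_{u,\beta},
$$

and let $\Theta$ be the hyperplane $\sum_ut_u(d)=0$. For $d\in\ker A$, sum (9) over all $f\ne a_u$. This shows that the restriction of $t=t(d)$ to $S_v$ equals $\sum_\beta d_{v,\beta}\,\delta(\alpha^v,\beta)$. Therefore

$$
R_v(t)=\sum_\beta r_v(\beta,\beta)d_{v,\beta}^2+2\sum_{\{\beta,\beta'\}}r_v(\beta,\beta')d_{v,\beta}d_{v,\beta'}.
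$$

For $d\in\Theta\cap\ker A$, equation (13) and Lemma 4.1 now yield

$$
d^TH_xd=\sum_vR_v(t)-\sum_v\sum_\beta r_v(\beta,\beta)d_{v,\beta}^2\ \ge\ \frac1{18}\sum_v\sum_\beta d_{v,\beta}^2 .
$$

If the last sum is zero, the homogeneous forms of (8) and (10) force $d=0$. So $H_x^0$ is positive definite on $\Theta\cap\ker A$. By Lemma 3.1(ii), $H_x$ is positive definite on $\Theta$ for large $K$. Since there are finitely many $x$, one $K$ serves for all. $\square$

**Theorem 4.3.** *There is a constant $\gamma>1$ with the following property. For all sufficiently large $n$, some instance of QIP has at least $\gamma^n$ global minimizers, and at each of them $H_x$ is invertible with exactly one negative eigenvalue. In particular, $|\mathcal C\cap\mathcal F_1|\ge\gamma^n$.*

**Proof.** Consider (11). The function $F_0$ vanishes on the solutions of $Ax=b$, while $\|Ax-b\|^2\ge1$ at every other 0-1 vector. For large $K$, the global minimizers are therefore exactly the vectors corresponding to codewords.

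Let $x,y,y'$ be distinct minimizers. Three vertices of the cube are never collinear, so $y-x$ and $y'-x$ are linearly independent. By (3), the form $H_x$ vanishes at both. If $H_x$ were positive semidefinite, both would lie in its kernel, contrary to Lemma 4.2. Hence $H_x$ has a negative eigenvalue, and by Lemma 4.2 all its other eigenvalues are positive.

Given $n\ge34\kappa$, choose $p=34\cdot2^j$ with $n/2<\kappa p\le n$. Add a term $x_i$ to the objective for each of the remaining $n-\kappa p$ variables. These variables vanish at every minimizer and contribute the eigenvalue 2. The theorem follows with $\gamma=17^{1/(4\kappa)}$. $\square$

Only the two definite regions escape this behavior.

**Corollary 4.4.** *Each of $\mathcal F_0$ and $\mathcal F_n$ contains at most one critical point. For all sufficiently large $n$ and every $k$ with $1\le k\le n-1$, some instance has at least $\gamma^{n/2}$ critical points in $\mathcal F_k$.*

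**Proof.** Replacing $F$ by $-F$ replaces each $H_x$ by $-H_x$. So the first claim follows from $N_0\le1$, and for the second we may assume $k\le n/2$. Apply Theorem 4.3 with $n-k+1$ variables. Add a term $-x_i$ for each of $k-1$ new variables, and extend each minimizer by zeros. Each new variable contributes the eigenvalue $-2$. $\square$

**Remark 2.** The matrices $H_x$ depend continuously on $(Q,c)$. Hence $|\mathcal C\cap\mathcal F_1|\ge\gamma^n$ holds on an open set of instances, and does not rely on ties among objective values.

## 5. Cut functions with non-negative weights.

Suppose now that all weights in (4) are non-negative. The unconstrained minimum is then attained at $x=0$, and the problems of interest are graph partitioning problems, in which a balance equation is added. By Remark 1, the condition $\nu(H_x)\le1$ says that the cut $x$ can be certified by a quadratic penalty for some choice of this equation. The certificate used by Hajek et al. [9] for planted bisections is of this kind. Certificates that also attach a linear multiplier to the balance equation are not covered.

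We identify $x$ with its support in $\{1,\dots,n\}$.

**Theorem 5.1.** *Let all weights be non-negative. Then any two sets $x$ with $\nu(H_x)\le1$ are nested or disjoint. Consequently, at most $2n-1$ nonempty sets have this property, and $|\mathcal C\cap\mathcal F_1|\le2n-1$.*

**Proof.** Suppose that $x\cap x'$, $x\setminus x'$ and $x'\setminus x$ are all nonempty. Let $s,s'$ be the corresponding sign vectors, and define $T,U$ as in Lemma 3.2. The set $T$ contains $x\cap x'$ and the vertex 0, while $U=(x\setminus x')\cup(x'\setminus x)$. So $s$ is non-constant on both $T$ and $U$.

Evaluating $q_{s,T}$ at the restriction of $s$ gives $-4$ times the weight of the cut inside $T$, which is non-positive. Thus $\nu_T(s)\ge1$, and likewise $\nu_U(s)\ge1$. Lemma 3.2 gives $\nu(H_x)+\nu(H_{x'})\ge3$, which proves the first claim.

A family of nonempty subsets of an $n$-set that are pairwise nested or disjoint has at most $2n-1$ members. The empty set does not contribute to $\mathcal F_1$, because its form $q_e$ is positive semidefinite. $\square$

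**Theorem 5.2.** *For every $n\ge1$ there are positive weights with $|\mathcal C\cap\mathcal F_1|=2n-1$.*

**Proof.** With positive weights, $q_s(s)<0$ for every non-constant $s$. It therefore suffices to find $2n-1$ nonempty sets with $\nu\le1$. We use representatives with $h_0=0$. For $n=1$, take $w_{01}=1$.

Given suitable weights for $n$, split the vertex $n$ into two vertices $n$ and $n+1$. Join each of them to every $j<n$ with weight $w_{jn}/2$, and join them to each other with weight $K$.

Extend each of the $2n-1$ old sign vectors by $s_{n+1}=s_n$. The new form is $K(h_n-h_{n+1})^2$ plus a form independent of $K$, and it agrees with the old form when $h_n=h_{n+1}$. The old form is positive definite on a hyperplane. By Lemma 3.1(ii), for large $K$ the new form is positive definite on the hyperplane with the same equation. So these sets still have $\nu\le1$.

Next consider the set $\{n+1\}$. Put

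$$
\eta=h_n-h_{n+1},\qquad \zeta=\frac12\sum_{j<n}w_{jn}(h_n+h_{n+1}-2h_j)-K\eta .
$$

Its form is

$$
\sum_{0\le i<j<n}w_{ij}(h_i-h_j)^2+\eta\zeta .
$$

Since $\sum_{j<n}w_{jn}>0$, the functions $h_1,\dots,h_{n-1},\eta,\zeta$ are coordinates. The first sum is positive definite in $h_1,\dots,h_{n-1}$, so $\nu=1$. By symmetry the same holds for $\{n\}$. Both sets are new, which brings the total to $2n+1$. $\square$

**Example 3.** Let $n=3$, let $w_{01}=w_{23}=2$, and let the other four weights be 1. For the set $\{2,3\}$,

$$
q_s(h)=(h_0-h_1)^2+(h_2-h_3)^2-(h_0+h_1-h_2-h_3)^2 .
$$

The computation for $\{n+1\}$ above applies to each of the four cuts that isolate a vertex. So $\{1\}$, $\{2\}$, $\{3\}$, $\{2,3\}$ and $\{1,2,3\}$ give five critical points in $\mathcal F_1$.

The linear bound does not survive a second negative eigenvalue.

**Theorem 5.3.** *For all sufficiently large $n$, there are non-negative weights with $|\mathcal C\cap\mathcal F_2|\ge\gamma^{n/3}$.*

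**Proof.** Let $n'=\lfloor(n-1)/2\rfloor$. Theorem 4.3 gives real weights on $n'+1$ vertices and at least $\gamma^{n'}$ sign vectors with $s_0=1$ whose forms are nondegenerate with one negative eigenvalue.

Attach a new vertex $i'$ to each vertex $i$ by an edge of weight $-1$, and set $s_{i'}=-s_i$. Each form gains the term $\sum_i(h_i-h_{i'})^2$, so it remains nondegenerate with one negative eigenvalue. The extended sign vectors have sum zero.

Now add $K$ to the weight of every pair of vertices. With sums taken over the enlarged graph, each form changes by

$$
K\sum_{i<j}s_is_j(h_i-h_j)^2=K\Big(\sum_is_i\Big)\Big(\sum_is_ih_i^2\Big)-K\Big(\sum_is_ih_i\Big)^2=-K\Big(\sum_is_ih_i\Big)^2 .
$$

The determinant of each form is an affine function of $K$ that is nonzero at $K=0$. So for large $K$ all weights are positive and all these forms are nondegenerate. As the change is negative semidefinite of rank one, each form has one or two negative eigenvalues. By Theorem 5.1, fewer than $2n$ of them have only one.

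The problem now has $2n'+1$ variables. If $n$ is even, add the term $x_n$ and extend our vectors by $x_n=0$. We obtain at least $\gamma^{n'}-2n\ge\gamma^{n/3}$ critical points in $\mathcal F_2$ for large $n$. $\square$

These results also measure the non-uniqueness observed in [7, 8], in the case of one particle on a finite graph. Let $W$ be a symmetric non-negative matrix of order $m\ge2$ with zero diagonal, and let $\rho$ be a strictly positive probability vector. Call $v\in\mathbb R^m$ a *$k$-potential* for $\rho$ if the $(k+1)$-th smallest eigenvalue of $\mathrm{Diag}(v)-W$ is simple and has an eigenvector $\psi$ with $\psi_i^2=\rho_i$ for all $i$. Potentials that differ by a constant are identified.

**Corollary 5.4.** *The number of 1-potentials for $\rho$ is at most $2m-3$, and for every $\rho$ some $W$ attains this bound. For all sufficiently large $m$ and every $\rho$, some $W$ has at least $\gamma^{(m-1)/3}$ 2-potentials.*

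**Proof.** Shift $v$ so that the eigenvalue is zero. Write $\psi=Ps$, where $P=\mathrm{Diag}(\sqrt{\rho_i})$ and $s$ is a sign vector, and put $M=P(\mathrm{Diag}(v)-W)P$.

The equation $Ms=0$ determines $v$ from $s$. It says that $\mathrm{Diag}(s)M\,\mathrm{Diag}(s)$ is the matrix of $q_s$ for the weights $W_{ij}\sqrt{\rho_i\rho_j}$. By Sylvester's law of inertia, the $k$-potentials correspond bijectively to the pairs $\pm s$ for which $q_s$ is nondegenerate with $k$ negative eigenvalues. Apply Theorems 5.1–5.3 with $n=m-1$. $\square$

## 6. Concluding remarks.

When the objective depends on all variables, passing from QIP to the dual problem ECD of [11] can reduce the number of feasible points to its square root, but no further. The uniqueness that underlies the positive definite condition of [5] can fail exponentially as soon as one eigenvalue is negative. For cut functions with non-negative weights this happens one step later: the largest possible numbers of critical points in $\mathcal F_0$, $\mathcal F_1$ and $\mathcal F_2$ are $1$, $2n-1$ and $2^{\Theta(n)}$.

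Three questions remain open.

1. We have not determined the growth rate of the largest value of $|\mathcal C\cap\mathcal F_1|$. Our bounds have bases $\gamma$ and $\sqrt3$, and the constant $\gamma$ from Section 4 is extremely close to 1.
2. We do not know whether a polynomial bound holds for all submodular objectives, where the weights $w_{0i}$ may have either sign.
3. Theorem 5.1 attaches a hierarchy of at most $2n-1$ cuts to every graph with non-negative weights, but its proof gives no algorithm. It would be useful to know whether these cuts can be listed in polynomial time.
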